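# How Much Can Rollover Cost Users? Worst-Case Bounds for Multi-Cap Data Plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Gao, and Huang solved the multi-cap contract problem of a mobile network operator (MNO) and found numerically that rollover data raises both the MNO's profit and users' payoffs. We determine how much of this conclusion holds for all demand and type distributions. We keep their model, in which users share one i.i.d. demand distribution and every type is served. We take real-valued caps and a convex capacity cost, and break the MNO's ties toward smaller caps.

Rollover never lowers the profit, but it can hurt users. A user whose willingness-to-pay is at least that of the smallest-payoff type loses at most **1/2** of his payoff under the AT&T rule and at most **1/4** under the China Mobile rule. Both constants are best possible. If data rolls over for $T$ months, the worst-case relative loss of such a user is $\Theta(1/\sqrt T)$ when the newest data is used first and $\Theta(1/T)$ when the oldest data is used first. The remaining users have no guarantee: with only two types, rollover can destroy all but an arbitrarily small fraction of users' payoffs and of the social welfare.

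## 1 Introduction

### 1.1 Background and Motivation

An MNO usually sells several data plans at once, each with its own monthly cap and fee. Wang, Gao, and Huang [1] derived the profit-maximizing menu for users with a private data valuation and a private ability to switch to other networks. They compared the traditional plan with two rules that carry unused data into the next month. The AT&T rule spends the new month's data first, and the China Mobile rule spends the carried data first. In their calibrated experiments, the China Mobile rule raises the profit by 25% and users' payoffs by 8.2% on average.

At a fixed cap and fee, rollover can only help a user. However, the MNO also changes the menu.

Suppose that two equally likely types value data at 3 and 5 per GB and stop consuming at the cap. Monthly demand is 1GB with probability 0.9 and zero otherwise, and each GB of cap costs the MNO 0.85. Without rollover, the optimal menu is one 1GB plan, and the high type's payoff is 1.80. Under the AT&T rule, a marginal unit of cap is used with probability 0.99 below half a GB, but only with probability 0.81 above it. The MNO therefore halves the low type's cap and raises the 1GB fee from 2.70 to 3.51. The high type's payoff falls to 0.99.

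The numerical finding thus cannot be turned into a general theorem. We ask what can be proved in its place.

**Question 1.** *What fraction of his payoff is a user sure to keep when the MNO adopts rollover and re-optimizes its menu?*

Some operators keep unused data for several months [2]. The order of consumption then affects every unit over a longer life, which leads to a second question.

**Question 2.** *How does the guarantee depend on the consumption order and the rollover length?*

### 1.2 Solutions and Contributions

We work in the model of [1] with real-valued caps, a convex capacity cost, and ties broken toward smaller caps. In that model, one type has the smallest payoff on every plan. We call a type *upper* if its willingness-to-pay is at least that of this type. Thirteen of the sixteen types in the calibration of [1] are upper. If users differ only in valuation, all types are upper.

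Our contributions are as follows.

- *Exact Worst Cases for the Two Rules:* The largest fraction of its payoff that an upper type can lose, as a supremum over markets, is $1/2$ under the AT&T rule and $1/4$ under the China Mobile rule.
- *A Separation Between the Consumption Orders:* For $T$-month rollover, we determine this fraction within a factor of 4 for every $T$ (Table 1). It never exceeds $1/2$.
- *Limits of the Guarantee:* A type that is not upper can lose almost everything, and so can the social welfare. An upper type can lose almost everything if the capacity cost is not convex. For every non-constant demand distribution allowed in [1], there is a market in which rollover lowers users' total payoff.

**Table 1.** Worst-case relative payoff loss of an upper type.

| Consumption order | $T=1$ (exact) | Lower bound, all $T$ | Upper bound, all $T$ |
|---|---|---|---|
| Newest first (AT&T) | $1/2$ | $1/\sqrt{8(T+1)}$ | $1/\sqrt{T+1}$ |
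| Oldest first (China Mobile) | $1/4$ | $1/(2(T+1))$ | $2/(T+1)$ |

Section 2 discusses earlier work, and Section 3 gives the model. Section 4 reduces the comparison of two menus to a comparison of two caps. Section 5 derives the guarantees, Section 6 constructs the worst-case markets, and Section 7 concludes.

## 2 Literature Review

The closest work is [1], whose model and optimal fees we use. Its predecessor [2] studies a single cap and also reports that time flexibility benefits both sides. Wei *et al.* [3] design menus of billing periods. Competition between operators that can offer rollover is studied in [4], [5].

Rollover pools demand over time, so it is related to risk pooling in inventory theory. Eppen [6] and Bimpikis and Markakis [7] quantify the cost that pooling saves. Hu, Duenyas, and Beil [8] show that two buyers can be harmed by pooling their purchases when a supplier designs the contract optimally. The qualitative point that pooling may hurt buyers is therefore known. To our knowledge, no earlier work gives a distribution-free bound on users' loss from rollover, or compares consumption orders by that loss.

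Several of our tools are classical.

- The contract analysis uses Myerson's ironing [9]. The failure for non-upper types is an instance of countervailing incentives [10].
- Lemma 1 follows from Kac's formula [11]. Random-walk analysis of last-in-first-out inventories appears in [12].
- Lemma 5 uses a mean–variance bound of Scarf's type [13].
- Lemma 2 is a minimum-cut formula of the kind used in load balancing [14], and Proposition 1(ii) is a complementarity property of the kind studied in [15].
- Running a reflected walk backward in time is related to Siegmund duality [16].

The main new step is to bound the overage of the oldest-first order in terms of its slope (Lemmas 8 and 9).

## 3 System Model

### 3.1 Data Mechanisms

Monthly demands $d_1,d_2,\dots$ are i.i.d., nonnegative, and bounded, with mean $\bar d>0$. A plan with cap $Q\ge0$ issues a *grant* of $Q$ units each month. There are three mechanisms.

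- Under $\kappa=0$, a grant expires at the end of its own month.
- Under $\kappa=1$, it is valid for $n=T+1$ months, and the newest valid grant is used first.
- Under $\kappa=2$, it is valid for $n=T+1$ months, and the oldest valid grant is used first.

Here $T\ge1$, and $T=1$ gives the mechanisms of [1]. Let $A_\kappa(Q)$ be the long-run mean *overage*, that is, the monthly demand not met from grants. The *coverage* is
$$x_\kappa(Q)=\bar d-A_\kappa(Q).$$
In particular, $x_0(Q)=\mathbb E\min\{d,Q\}$.

Under $\kappa=2$, the carried stock always consists of the most recently granted units. It is therefore described by its size, which is at most $B=TQ$. Let the *deficit* $y_t$ be $B$ minus the stock after month $t$, and let $o_t$ be the overage in that month. Then
$$y_t=\min\{B,(y_{t-1}+d_t-Q)^+\},\qquad o_t=(y_{t-1}+d_t-Q-B)^+. \tag{1}$$
The initial stock changes the total overage by at most $B$, so we may take $y_0=0$. The update is monotone and continuous. Hence $y_t$ increases stochastically to a stationary law, which we call the *limit law*.

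### 3.2 User Model

A user has a valuation $\theta$ and a network substitutability $\beta\in[0,1]$. He gives up the fraction $\beta$ of his overage and buys the rest at the unit price $\pi$. His payoff from a plan with cap $Q$ and fee $\Pi$ is
$$\theta(\bar d-\beta A_\kappa(Q))-\pi(1-\beta)A_\kappa(Q)-\Pi=a+w\,x_\kappa(Q)-\Pi, \tag{2}$$
where $w=\theta\beta+\pi(1-\beta)$ and $a=(\theta-w)\bar d$. We call $w$ his *willingness-to-pay*.

The types form a grid of $K$ valuations and $M$ substitutabilities, and type $i$ has probability $q_i>0$. The payoff (2) is nondecreasing in $\theta$, and its derivative in $\beta$ is $(\pi-\theta)A_\kappa(Q)$. So one corner of the grid, denoted by $\epsilon$, has the smallest payoff on every plan [1, Lemma 2]. This corner has the lowest valuation. It has the lowest $\beta$ if that valuation is at most $\pi$, and the highest $\beta$ otherwise. Taking $Q=0$ shows that $a_i\ge a_\epsilon$ for all $i$.

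**Definition 1 (Upper Type).** Type $i$ is *upper* if $w_i\ge w_\epsilon$.

### 3.3 MNO's Contract Formulation

The MNO pays $c\ge0$ per unit consumed and a capacity cost $J(Q)$ per subscriber. We assume that $J$ is convex and strictly increasing, with $J(0)=0$. The experiments of [1] use a linear $J$.

Put $v_i=(\theta_i-c)\beta_i$. The social welfare from type $i$ on cap $Q$ is
$$(\theta_i-c)(1-\beta_i)\bar d+v_i\,x_\kappa(Q)-J(Q). \tag{3}$$
The MNO's profit is the welfare minus the user's payoff.

A *contract* assigns a plan $(Q_i,\Pi_i)$ to each type. It is *feasible* if each type has a nonnegative payoff and weakly prefers its own plan to all others. The MNO maximizes its expected profit over feasible contracts. Lemma 3 shows that one maximizer has componentwise smallest caps, and we call it *the optimal contract*. Let $S_i^\kappa$ be the payoff of type $i$ in this contract.

A *market* is a choice of the demand distribution, the types and their probabilities, $\pi$, $c$, and $J$, subject to the assumptions above.

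**Definition 2 (Worst-Case Loss).** For $\kappa\in\{1,2\}$, let $\lambda_\kappa(T)$ be the supremum of $1-S_i^\kappa/S_i^0$ over all markets and all upper types with $S_i^0>0$.

## 4 Contract Structure

### 4.1 Coverage under Rollover

We first give a formula for each consumption order. The proofs for this subsection are in Appendix A.

**Lemma 1.** $x_1(Q)=\mathbb E\min\{Q,(d_1+\dots+d_n)/n\}$.

Thus newest-first rollover has the same coverage as billing in blocks of $n$ months.

For a set $F$ of months, write $d(F)=\sum_{t\in F}d_t$. Let $N(F)=\bigcup_{t\in F}\{t-T,\dots,t\}$ be the set of grants that can serve these months.

**Lemma 2.** Under $\kappa=2$, the total overage $O_H=o_1+\dots+o_H$ satisfies
$$O_H=\max_{F\subseteq\{1,\dots,H\}}\big\{d(F)-Q\,|N(F)|\big\}. \tag{4}$$
No consumption order has a smaller total overage.

These formulas yield the following properties.

**Proposition 1.**

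(i) Each $x_\kappa$ is concave and nondecreasing, and $0\le x_0(Q)\le x_1(Q)\le x_2(Q)\le Q$.

(ii) Let $\tilde x_2$ be the coverage for the truncated demand $\min\{d,1\}$. Then $x_2-\tilde x_2$ is nonnegative and nondecreasing in $Q$.

For $Q>0$, we write $u_\kappa(Q)$ for the left derivative of $x_\kappa$ at $Q$.

### 4.2 Optimal Caps

Index the types in increasing order of $w$, with ties in increasing order of $v$. Put $\Delta_j=w_{j+1}-w_j$. The proofs for this subsection are in Appendix B.

**Lemma 3.** There are numbers $\varphi_1\le\dots\le\varphi_{KM}$, the same for all mechanisms, such that the optimal cap $Q_i$ is the smallest maximizer of
$$\varphi_i\,x_\kappa(Q)-J(Q). \tag{5}$$
The optimal profit is the $q$-weighted sum of these maxima, plus a constant that does not depend on the mechanism. The payoffs are
$$S_i^\kappa=a_i-a_\epsilon+\begin{cases}\ \ \sum_{j=\epsilon}^{i-1}\Delta_j\,x_\kappa(Q_j), & i\ge\epsilon,\\[2pt] -\sum_{j=i}^{\epsilon-1}\Delta_j\,x_\kappa(Q_{j+1}), & i<\epsilon.\end{cases} \tag{6}$$

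By (6), an upper type's payoff is a nonnegative constant plus a nonnegative combination of coverages. It therefore suffices to compare coverages one plan at a time. If $\varphi_i\le0$, the cap is zero under every mechanism. The next lemma treats the other case.

**Lemma 4.** Fix $\varphi>0$. Let $Q^0$ and $Q^\kappa$ be the smallest maximizers of (5) without and with rollover. Then either $x_\kappa(Q^\kappa)\ge x_0(Q^0)$, or
$$Q^\kappa<Q^0,\qquad s:=\Pr(d\ge Q^0)\in(0,1),\qquad u_\kappa(Q)\le s\ \text{ for all }Q>Q^\kappa. \tag{7}$$

In words, the MNO removes a unit of cap only if that unit is used no more often than the last unit of the traditional plan.

## 5 Payoff Guarantees

We now bound the loss of coverage in case (7). Choose the data unit so that $Q^0=1$, and put
$$X=\min\{d,1\},\qquad \mu=\mathbb EX=x_0(Q^0).$$
Then $0<s=\Pr(X=1)\le\mu<1$. Lemmas 5–8 are proved in Appendix C.

### 5.1 A Bound for Both Orders

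**Lemma 5.** In case (7), for $\kappa\in\{1,2\}$,
$$x_\kappa(Q^\kappa)\ge\Big(1-\min\Big\{\frac12,\frac1{\sqrt n}\Big\}\Big)\mu .$$

This bound has the right order in $n$ for $\kappa=1$. For $\kappa=2$ we need more information about the chain (1).

### 5.2 The Oldest-First Order

Whether a marginal unit of cap is used depends on the demand both before and after it. We represent the two sides by independent deficits. Let $y,y'$ have the limit law and let $d,d'$ be demands, all four independent. Define
$$o=(y+d-Q-B)^+,\qquad Z=(y+y'+d-Q-B)^+ .$$
Then $A_2(Q)=\mathbb Eo$ and $o\le Z$.

**Lemma 6.** For $Q>0$,
$$Q\,u_2(Q)\ge\mathbb E\big[(d-o)\mathbf 1\{Z>0\}\big].$$
If $T=1$, then also $u_2(Q)\ge\Pr(\ell+\ell'>Q)$, where $\ell=(y+d-Q)^+$ and $\ell'=(y'+d'-Q)^+$.

The same variable $Z$ is tied to the overage by an exact identity.

**Lemma 7.** $\mathbb E[(d-Q)Z]=B\,A_2(Q)+\mathbb E[o^2]$.

Together, these two lemmas bound the overage by its slope without solving for the limit law.

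**Lemma 8.** Suppose that $0\le d\le1$, $s=\Pr(d=1)\in(0,1)$, $0<Q<1$, and $u_2(Q)\le s$. Then $A_2(Q)\le 2s/(T+1)$.

For one-month rollover, the second part of Lemma 6 gives the exact constant.

**Lemma 9.** Under the assumptions of Lemma 8, if $T=1$ then $A_2(Q)\le s/4$.

*Proof.* Let $r=\Pr(\ell>Q)$. Since $y\le B=Q$, we have $\ell\le1$, and hence
$$A_2(Q)=\mathbb E(\ell-Q)^+\le r(1-Q). \tag{8}$$
Lemma 6 gives
$$s\ge 2r-r^2+\Pr(Q/2<\ell\le Q)^2. \tag{9}$$
In particular, $r\le s$.

By (1), a month with demand 1 changes $\ell$ to $\min\{1,\ell+1-Q\}$. Considering $k$ such months in a row, stationarity gives
$$\Pr\big(\ell\ge\min\{1,k(1-Q)\}\big)\ge s^k. \tag{10}$$
There are three cases.

- **$Q<2/3$.** Here $1-Q>Q/2$, so (10) with $k=1$ gives $\Pr(Q/2<\ell\le Q)\ge s-r$. Then (9) gives $s\ge s^2+2r(1-s)$, so $r\le s/2$. If $Q<1/2$, (10) would give $r\ge s$, a contradiction. Thus $1-Q\le1/2$.
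- **$2/3\le Q<3/4$.** Here $3(1-Q)>Q$, so $r\ge s^3$. By (9), $1-s\le(1-r)^2\le9(1-s)^2$. Hence $1-s\ge1/9$ and $1-r\ge1/3$. Using (9) again, $s\ge r(2-r)\ge4r/3$. Thus $r\le3s/4$ and $1-Q\le1/3$.
- **$Q\ge3/4$.** Here $r\le s$ and $1-Q\le1/4$.

In each case, (8) gives $A_2(Q)\le s/4$. ∎

### 5.3 Guarantees for the Optimal Contract

**Theorem 1 (Payoff Guarantee).** In every market of Section 3 (real caps, convex $J$, ties broken toward smaller caps), rollover weakly raises the MNO's profit. The worst-case losses of upper types satisfy
$$\lambda_1(T)\le\min\Big\{\frac12,\frac1{\sqrt{T+1}}\Big\},\qquad \lambda_2(T)\le\min\Big\{\frac12,\frac2{T+1}\Big\},\qquad \lambda_2(1)\le\frac14 .$$

*Proof.* The claim about profit follows from Lemma 3 and $x_\kappa\ge x_0$.

Let $\lambda$ be one of the stated bounds. By (6) and Lemma 4, it suffices to show $x_\kappa(Q^\kappa)\ge(1-\lambda)\mu$ in case (7). Lemma 5 does so for $\lambda=1/2$ and $\lambda=1/\sqrt{T+1}$.

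For the other two bounds, Proposition 1(ii) shows that the slope of $\tilde x_2$ is at most $s$ on $(Q^\kappa,1)$. Lemma 8 or Lemma 9, applied to the demand $X$, gives
$$x_2(Q)\ge\tilde x_2(Q)\ge\mu-\lambda s\ge(1-\lambda)\mu$$
on that interval. Let $Q$ decrease to $Q^\kappa$. ∎

If all types are upper, the same bounds hold for users' total payoff. If the traditional profit is also nonnegative, they hold for the social welfare.

## 6 Worst-Case Markets

The proofs for this section are in Appendix D.

### 6.1 Matching Lower Bounds

**Theorem 2 (Tightness).** We have $\lambda_1(1)=1/2$ and $\lambda_2(1)=1/4$. For every $T\ge1$,
$$\lambda_1(T)\ge\frac1{\sqrt{8(T+1)}},\qquad \lambda_2(T)\ge\frac1{2(T+1)}.$$
These bounds already hold for markets with two-point demand, a linear $J$, and $\beta=1$ for all users. In the markets constructed, rollover strictly raises the profit, and all types with a positive payoff lose the same fraction of it. The relative loss of social welfare tends to that fraction as $K\to\infty$.

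Table 2 shows two small instances. In both, the valuations 3 and 5 are equally likely, $\beta=1$, $c=0$, $T=1$, and the demand is 0 or 1GB.

**Table 2.** Two-type markets close to the worst case.

| Rule | $\Pr(d=1)$ | $J(Q)$ | Low type's cap | High type's payoff | Loss |
|---|---|---|---|---|---|
| AT&T | 0.90 | $0.85Q$ | $1\to0.5$ | $1.80\to0.99$ | 45% |
| China Mobile | 0.48 | $0.475Q$ | $1\to0.5$ | $0.96\to0.7296$ | 24% |

Some loss, possibly a very small one, can occur for any non-constant demand distribution of [1].

**Proposition 2.** Fix $\kappa\in\{1,2\}$, $T\ge1$, and a non-constant demand distribution with finite support. There is a market with this demand, two types, and a linear $J$ in which rollover strictly lowers users' total payoff.

### 6.2 Role of the Assumptions

The guarantee cannot be extended to all types.

**Theorem 3 (No Guarantee for Other Types).** For every $T\ge1$ and $\eta>0$, there is a market with two types, one of them not upper, and a linear $J$, with the following property. Under either consumption order, rollover strictly raises the profit and reduces both users' total payoff and the social welfare to at most $\eta$ times their positive traditional values.

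This example relies on the requirement in [1] that every type be served. The MNO gives the smallest-payoff type a cap that costs more than that type gains from it, because doing so lets it charge the other type more. Rollover makes this wasteful choice just cheap enough to be profitable.

We also added two assumptions to the model of [1]. Convexity is necessary, whereas real-valued caps only remove a rounding term.

**Proposition 3.**

(i) If $J$ is only continuous and strictly increasing, an upper type can lose an arbitrarily large fraction of its payoff under either one-month rule.

(ii) If demands and caps are integers, the lower bounds of Theorem 2 are unchanged. The upper bounds of Theorem 1 increase by at most $1/Q_{\min}$, where $Q_{\min}$ is the smallest positive cap in the traditional optimal contract.

## 7 Conclusion and Future Works

We bounded what users can lose when an MNO adopts rollover and re-optimizes its multi-cap contract. With a convex capacity cost, an upper type keeps at least half of its payoff under the AT&T rule and three quarters under the China Mobile rule, and neither fraction can be raised. As the rollover length grows, the worst-case loss decays as $1/\sqrt T$ under the first order and as $1/T$ under the second. Other types have no such protection.

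Two questions remain open.

- For $T\ge2$, we determine $\lambda_1(T)$ and $\lambda_2(T)$ only up to constant factors. We do not know whether two-point demand is always the worst case.
- Our proofs use a common demand distribution and require every type to be served. We do not know which guarantees hold without these assumptions.

## Appendix A

**Proof of Lemma 1.** Follow the grant of month 1. Put $R_0=0$ and $R_j=jQ-(d_1+\dots+d_j)$. Older grants have lower priority and can be ignored.

The grants of months $2,\dots,n$ have higher priority, and none expires during these months. They act as an initially empty store that receives $Q$ per month. The demand of months $2,\dots,n$ that they leave unmet is therefore $\max_{1\le j\le n}(R_1-R_j)$. Adding $d_1$, the demand that reaches our grant is $Q-\min_{1\le j\le n}R_j$. So the part of the grant that expires is $(\min_{1\le j\le n}R_j)^+$.

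Reversing the $n$ demands shows that this amount has the same law as
$$\Big(\min_{0\le j<n}(R_n-R_j)\Big)^+=\max_{0\le j\le n}R_j-\max_{0\le j<n}R_j .$$
Kac's formula [11] states that a random walk with i.i.d. integrable steps satisfies $\mathbb E\max_{0\le j\le k}R_j=\sum_{j=1}^k\mathbb E[R_j^+]/j$. Hence the expected use of a grant is $Q-\mathbb E[R_n^+]/n$, which is the claimed expression. ∎

**Proof of Lemma 2.** Regard the initial stock as the grants of months $1-T,\dots,0$. Under any order, the months in $F$ are served only by grants in $N(F)$. So the total overage is at least $d(F)-Q|N(F)|$.

It remains to find a set that attains $O_H$. If $Q=0$, take all months. Otherwise, cut $\{1,\dots,H\}$ after each month with $y_t=0$. In each piece that contains an overage, let $I$ be the interval from its first month to its last overage month.

The deficit is 0 before $I$, positive throughout $I$, and equal to $B$ at the end of $I$. Summing (1) gives
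$$\sum_{t\in I}o_t=d(I)-(|I|+T)Q.$$
The union $F^*$ of these intervals contains every overage month and satisfies $|N(F^*)|\le\sum_I(|I|+T)$. Thus $F^*$ attains $O_H$. ∎

**Proof of Proposition 1.** (i) We have $A_2=\lim_H\mathbb EO_H/H$. Concavity and monotonicity follow from the formula for $x_0$, Lemma 1, and (4). Jensen's inequality gives $x_0\le x_1$, and Lemma 2 gives $x_1\le x_2$. Taking all months in (4) gives $x_2(Q)\le Q$.

(ii) Let $X_t=\min\{d_t,1\}$ and $Q\le Q'$. Let $F'$ maximize (4) for $(d,Q')$, and let $F$ maximize it for $(X,Q)$. Since $X_t\le d_t$,
$$d(F')+X(F)\le d(F\cup F')+X(F\cap F').$$
Since $|N(\cdot)|$ is monotone and submodular,
$$Q|N(F\cup F')|+Q'|N(F\cap F')|\le Q|N(F)|+Q'|N(F')|.$$
Hence $O_H(d,Q')+O_H(X,Q)\le O_H(d,Q)+O_H(X,Q')$. Taking long-run means shows that $x_2-\tilde x_2$ is nondecreasing. It vanishes at $Q=0$. ∎

## Appendix B

**Proof of Lemma 3.** Write $\chi_i=x_\kappa(Q_i)$.

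*Monotonicity.* In a feasible contract, $w_i<w_j$ implies $\chi_i\le\chi_j$, by adding the two incentive constraints.

We may also give each type the most profitable plan among those it likes best. This preserves feasibility and does not lower the profit, and every profit-maximizing contract already has this property. Now suppose that $w_i=w_j$, $v_i<v_j$, and $\chi_i>\chi_j$. Both types are indifferent between their two plans. By (3), the per-user profit changes from moving each type to the other's plan sum to $(v_j-v_i)(\chi_i-\chi_j)>0$, a contradiction.

So, after reordering types with identical $(w,v)$, we may assume that $\chi$ is nondecreasing.

*Fees.* This step restates [1, Theorem 3]. Put $U_i=w_i\chi_i-\Pi_i$. For nondecreasing $\chi$, the incentive constraints are equivalent to
$$\Delta_i\chi_i\le U_{i+1}-U_i\le\Delta_i\chi_{i+1}\quad\text{for all } i<KM.$$
Given these, all payoffs are nonnegative as soon as that of type $\epsilon$ is. So (6) gives the componentwise smallest feasible payoffs.

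Substituting (6), the profit is a mechanism-independent constant plus $\sum_iq_i[\psi_i\chi_i-J(Q_i)]$, where
$$q_i\psi_i=q_iv_i-\mathbf 1\{i\ge\epsilon\}\,\Delta_i\sum_{j>i}q_j+\mathbf 1\{i\le\epsilon\}\,\Delta_{i-1}\sum_{j<i}q_j . \tag{11}$$
Terms with an empty sum are zero.

*Ironing.* Put $G_i=\sum_{j\le i}q_j\psi_j$. Take the lower convex hull of the points $(\sum_{j\le i}q_j,\,G_i)$ for $0\le i\le KM$. Let $\check G_i$ be its value at the $i$-th abscissa and $\varphi_i$ its slope on the $i$-th interval.

Within a group of types with identical $(w,v)$, the $\psi_i$ are nonincreasing, and their weighted sum does not depend on the order. So $\varphi$ is constant on the group and is unaffected by the reordering above.

Summation by parts gives
$$\sum_iq_i(\psi_i-\varphi_i)\chi_i=-\sum_{i<KM}(G_i-\check G_i)(\chi_{i+1}-\chi_i)\le0 .$$
Hence the profit is at most the constant plus the weighted sum of the maxima of (5). These maxima exist because $x_\kappa$ is bounded and continuous, while $J$ is continuous and tends to infinity.

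The smallest maximizer of (5) is nondecreasing in $\varphi_i$. Moreover, $G_i>\check G_i$ implies $\varphi_i=\varphi_{i+1}$. So the smallest maximizers attain the bound. Every profit-maximizing contract must then use maximizers of (5), and ours has the smallest caps. ∎

This proof does not use the convexity of $J$, and it also applies to integer caps.

**Proof of Lemma 4.** If $Q^\kappa\ge Q^0$, then $x_\kappa(Q^\kappa)\ge x_\kappa(Q^0)\ge x_0(Q^0)$. Otherwise, the one-sided optimality conditions and the convexity of $J$ give
$$\varphi\,x_\kappa'(Q^\kappa+)\le J'(Q^\kappa+)\le J'(Q^0-)\le\varphi\,x_0'(Q^0-)=\varphi s .$$
Concavity now gives $u_\kappa(Q)\le s$ for $Q>Q^\kappa$. Also $s>0$, because $J'(Q^0-)>0$.

If $s=1$, then $x_0(Q)=x_\kappa(Q)=Q$ on $[0,Q^0]$. In that case $Q^\kappa$ would also be optimal without rollover, contrary to the minimality of $Q^0$. ∎

## Appendix C

**Proof of Lemma 5.** Put $x^*=x_\kappa(Q^\kappa)$. We claim that
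$$x_\kappa(Q)-sQ\le(1-s)x^*\qquad\text{for all }Q\ge0. \tag{12}$$
For $Q\le Q^\kappa$, this follows from $x_\kappa(Q)\le Q$ and $x_\kappa(Q)\le x^*$. Beyond $Q^\kappa$, the left side is nonincreasing by (7).

Let $\bar X_j$ be the mean of $j$ independent copies of $X$. Lemma 1, Proposition 1(i), and Jensen's inequality give $x_\kappa(Q)\ge\mathbb E\min\{Q,\bar X_j\}$ for every $j\le n$.

First take $j=2$ and $Q=1/2$. Since $\min\{1,X+X'\}\ge1-(1-X)(1-X')$, (12) gives
$$2(1-s)x^*\ge1-s-(1-\mu)^2\ge(1-s)\mu ,$$
where the last step uses $1-\mu\le1-s$. Thus $x^*\ge\mu/2$.

Next take $j=n$, and let $Q$ be a $(1-s)$-quantile of $\bar X_n$. Choose a variable $\zeta\in[0,1]$ with mean $1-s$ that equals 1 when $\bar X_n<Q$ and 0 when $\bar X_n>Q$. Then
$$\mathbb E\min\{Q,\bar X_n\}-sQ=\mathbb E[\zeta\bar X_n].$$
The variances of $\zeta$ and $\bar X_n$ are at most $s(1-s)$ and $\mu(1-\mu)/n$. By (12) and the Cauchy–Schwarz inequality,
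$$(1-s)x^*\ge(1-s)\mu-\sqrt{s(1-s)\mu(1-\mu)/n}\ \ge\ (1-s)\mu\big(1-1/\sqrt n\big).$$
The last step uses $s(1-\mu)\le\mu(1-s)$. ∎

The next two proofs use an elementary identity. Write $[\xi]=\min\{B,\xi^+\}$. For real $\xi$ and $y'\in[0,B]$,
$$(\xi+y'-B)^+=(\xi-B)^++([\xi]+y'-B)^+ . \tag{13}$$
It is checked separately for $\xi<0$, $0\le\xi\le B$, and $\xi>B$.

**Proof of Lemma 6.** Let $F$ maximize (4). Using the same set at the cap $Q-\eta$ gives $O_H(Q-\eta)\ge O_H(Q)+\eta|N(F)|$. Letting $H\to\infty$ and then $\eta\downarrow0$, we obtain
$$\limsup_{H\to\infty}\mathbb E|N(F)|/H\le u_2(Q). \tag{14}$$

Run (1) backward on the same demands. That is, put $y'_{H+1}=0$ and
$$y'_t=[y'_{t+1}+d_t-Q],\qquad o'_t=(y'_{t+1}+d_t-Q-B)^+.$$
Let $Z_t=(y_{t-1}+y'_{t+1}+d_t-Q-B)^+$. Applying (13) from each side,
$$Z_t=o_t+(y_t+y'_{t+1}-B)^+=o'_t+(y_{t-1}+y'_t-B)^+ .$$
It follows that $\sum_{j\le t}o_j+\sum_{j>t}o'_j+(y_t+y'_{t+1}-B)^+$ does not depend on $t$. At $t=H$ it equals $O_H$. Therefore
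$$O_H=\sum_{j<t}o_j+\sum_{j>t}o'_j+Z_t .$$

Only the last term depends on $d_t$. If $Z_t>0$ and $d_t>0$, then lowering $d_t$ strictly lowers $O_H$. By (4), this forces $t\in F$. Hence
$$Q|N(F)|=d(F)-O_H\ge\sum_td_t\mathbf 1\{Z_t>0\}-O_H .$$

The variables $y_{t-1},d_t,y'_{t+1}$ are independent. They converge in law to $y,d,y'$ as $t$ and $H-t$ grow. The function $d\,\mathbf 1\{Z>0\}$ is bounded and lower semicontinuous. So averaging over $t$ and using (14) gives
$$Qu_2(Q)\ge\mathbb E[d\,\mathbf 1\{Z>0\}]-\mathbb Eo .$$
This is the first claim, because $o=0$ whenever $Z=0$.

Now let $T=1$, so that $B=Q$ and $Z_j\le d_j$ for every $j$. Put $\ell_t=(y_{t-1}+d_t-Q)^+$ and $\ell'_t=(y'_{t+2}+d_{t+1}-Q)^+$, and suppose that $\ell_t+\ell'_t>Q$.

- If $\ell'_t>Q$, then $Z_{t+1}\ge o'_{t+1}>0$.
- Otherwise $y'_{t+1}=\ell'_t$ and $\ell_t>0$, so $Z_t=\ell_t+\ell'_t-Q>0$.

Thus $F$ contains $t$ or $t+1$, and so $t\in N(F)$. The pair $(\ell_t,\ell'_t)$ converges in law to $(\ell,\ell')$, and the event considered is open. Averaging and using (14) proves the second claim. ∎

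**Proof of Lemma 7.** Write $A=A_2(Q)$, $\xi=y+d-Q$, and $\xi'=y'+d-Q$. Put $m=\mathbb E[y\,(y+y'-B)^+]$.

By (13), $Z=o+([\xi]+y'-B)^+$. Checking the same three ranges of $\xi$ gives
$$\xi Z=[\xi]\,([\xi]+y'-B)^++o\,(B+o+y').$$
The variable $[\xi]$ has the limit law, and $y'$ is independent of $\xi$. Hence
$$\mathbb E[\xi Z]=m+BA+\mathbb E[o^2]+A\,\mathbb Ey .$$

From the other side, $Z=(\xi'-B)^++(y+[\xi']-B)^+$, and $y$ is independent of $\xi'$. Hence
$$\mathbb E[yZ]=A\,\mathbb Ey+m .$$
Subtracting the two equations proves the lemma. ∎

**Proof of Lemma 8.** Put $\mu=\mathbb Ed\in[s,1)$, and first suppose that $Q\ge\mu$. The variable $Z_0=(y+y'-Q-B)^+$ is independent of $d$, so $\mathbb E[(d-Q)Z_0]\le0$. Also $0\le Z-Z_0\le d\,\mathbf 1\{Z>0\}$. Lemma 7 therefore gives
$$B\,A_2(Q)+\mathbb E[o^2]\le\mathbb E\big[(d-Q)^+d\,\mathbf 1\{Z>0\}\big].$$
Add $Q\,\mathbb Eo-\mathbb E[o^2]$ to both sides. Since $o=0$ whenever $Z=0$,
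$$(T+1)Q\,A_2(Q)\le\mathbb E\Big[\big((d-Q)^+d+Qo-o^2\big)\mathbf 1\{Z>0\}\Big].$$

If $d<Q$, the inner expression is zero. If $d\ge Q$, it equals $(d-o)(d-Q+o)$, and $o\le d-Q\le1-Q$. In both cases it is at most $2(1-Q)(d-o)$. Lemma 6 now gives
$$A_2(Q)\le\frac{2(1-Q)\,u_2(Q)}{T+1}\qquad\text{for }\mu\le Q<1. \tag{15}$$
This proves the lemma when $Q\ge\mu$.

Now suppose that $Q<\mu$. The slope of $x_2$ is at most $s$ on $[Q,\mu]$, and $x_2(Q)\le Q$ gives $\mu-Q\le A_2(Q)$. Thus
$$A_2(Q)\le A_2(\mu)+s(\mu-Q)\le A_2(\mu)+sA_2(Q).$$
Applying (15) at $\mu$, we conclude that
$$A_2(Q)\le\frac{2(1-\mu)s}{(1-s)(T+1)}\le\frac{2s}{T+1}.\qquad∎$$

## Appendix D

**Proof of Theorem 2.** *The market.* For $K\ge2$ and $z>0$, take $\beta=1$, $c=0$, and $J(Q)=zQ$. The valuations are $\theta_k=1+2^k$ for $1\le k\le K$. Their probabilities are $q_k=2^{-k}$ for $k<K$ and $q_K=2^{1-K}$.

Here $\epsilon=1$, all types are upper, and $a_k=0$. Formula (11) gives $\varphi_k=\psi_k=1$ for $k<K$ and $\varphi_K=\psi_K=1+2^K$. So all types below $K$ receive the same coverage $\chi$. By (6), type $k$ has payoff $(\theta_k-\theta_1)\chi$, and users' total payoff is $(K-1)\chi$.

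Let the demand be 1 with probability $p$ and 0 otherwise, and suppose that
$$x_\kappa'(\tfrac12+)<p. \tag{16}$$
Choose $z$ strictly between these two numbers. Without rollover, all caps equal 1 and $\chi=p$. With rollover, the caps of types below $K$ are at most $1/2$. Every positive payoff then loses the same fraction, which is at least
$$A_\kappa(\tfrac12)/p. \tag{17}$$

The profit rises strictly, because cap 1 still has coverage $p$ but is no longer optimal for these types. Under every mechanism, the profit lies between 0 and $p\sum_kq_k\varphi_k=3p$. So the relative loss of welfare tends to that of the payoffs as $K\to\infty$. It remains to verify (16) and evaluate (17).

*Newest first.* Let $\bar X_n$ be the mean of $n$ demands. By Lemma 1, $x_1'(\frac12+)=\Pr(\bar X_n>\frac12)$.

For $T=1$, this slope is $p^2<p$, and (17) equals $p/2$. Letting $p\uparrow1$ gives $\lambda_1(1)\ge1/2$.

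For general $T$, take $p<1/2$ and put $\rho=p/(1-p)<1$. For $k>n/2$, the probability of $k$ ones is $\rho^{2k-n}$ times that of $n-k$ ones. This factor is at most $\rho$, and strictly smaller for $k=n$. Hence $\Pr(\bar X_n>\frac12)<\rho\Pr(\bar X_n<\frac12)$, which implies (16).

As $p\uparrow1/2$, (17) tends to $\mathbb E|\sigma_1+\dots+\sigma_n|/(2n)$, where the $\sigma_j$ are independent uniform signs. Szarek's inequality [17] gives $\mathbb E|\sigma_1+\dots+\sigma_n|\ge\sqrt{n/2}$. Thus $\lambda_1(T)\ge1/\sqrt{8n}$.

*Oldest first.* Again take $p<1/2$. At $Q=1/2$, the doubled deficit $2y_t$ is a reflected simple walk on $\{0,\dots,T\}$ that moves up with probability $p$. Its stationary probabilities are $\nu_j=\nu_0\rho^j$, and $A_2(\frac12)=p\nu_T/2$. Let $Y$ be the sum of two independent variables with law $\nu$.

Consider the maximizer $F^*$ from the proof of Lemma 2. Suppose that $2y_{t-1}=j$ and $d_t=1$. Then $t\in F^*$ only if the unreflected walk started at $j+1$ reaches $n=T+1$ before 0. By the gambler's ruin formula, this has probability
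$$\frac{\rho^{\,T-j}-\rho^n}{1-\rho^n}=\sum_{i\ge T-j}\nu_i .$$
So $\limsup_H\mathbb E\,d(F^*)/H\le p\Pr(Y\ge T)$.

By (4), $|N(F^*)|=2(d(F^*)-O_H)$ and $O_H(\frac12+\eta)\ge O_H(\frac12)-\eta|N(F^*)|$. Therefore
$$x_2'(\tfrac12+)\le p\,\big(2\Pr(Y\ge T)-\nu_T\big).$$

For $0\le k\le T$, we have $\Pr(Y=k)=(k+1)\nu_0^2\rho^k$ and $\Pr(Y=2T-k)=(k+1)\nu_0^2\rho^{2T-k}$. Also $\nu_T=\nu_T\sum_j\nu_j=\nu_0^2\sum_{k=0}^T\rho^{2T-k}$. Hence
$$1-2\Pr(Y\ge T)+\nu_T=\nu_0^2\sum_{k=0}^{T-1}\Big[(k+1)(\rho^k-\rho^{2T-k})-(\rho^T-\rho^{2T-k})\Big].$$
Each term is positive because $\rho^k>\rho^T>\rho^{2T-k}$. This proves (16).

As $p\uparrow1/2$, the quantity (17), which equals $\nu_T/2$, tends to $1/(2(T+1))$. The two equalities for $T=1$ now follow from Theorem 1. ∎

**Proof of Proposition 2.** Let $D$ be the largest demand value and let $f=\Pr(d=D)\in(0,1)$. Use the types and costs of the preceding proof, with $K=2$ and $f^n<z<f$.

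Without rollover, the slope of the coverage exceeds $z$ on $[0,D)$. So the low type receives cap $D$ and coverage $\bar d$.

For $Q$ just below $D$, we have $A_\kappa(Q)\le A_1(Q)=f^n(D-Q)$. With rollover, such a cap is better than every cap of at least $D$, so the low type's cap is below $D$. Its overage is then positive, because a long enough run of demands $D$ exhausts any stock. By (6), the high type's payoff falls, while the low type's payoff stays zero. ∎

**Proof of Theorem 3.** Let the demand be 1 with probability $p<1/(2n)$ and 0 otherwise. Put $z=np(1-np)$, so that
$$p<z<1-(1-p)^n.$$
Take $c=0$, $\pi=p$, and $J(Q)=(2-p)zQ$. There are two equally likely types with valuation 1. Type 1 has $\beta=0$, and type 2 has $\beta=1$.

Then $w_1=p$, $w_2=1$, and $\epsilon=2$. Formula (11) gives $\varphi_1=0$ and $\varphi_2=2-p$. So $Q_1=0$, and $Q_2$ maximizes $x_\kappa(Q)-zQ$. By (6) and (3),
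$$S_1^\kappa=(1-p)A_\kappa(Q_2),\qquad S_2^\kappa=0,\qquad\text{welfare}=\tfrac12\big(p+x_\kappa(Q_2)-J(Q_2)\big).$$
Without rollover, $Q_2=0$. Thus $S_1^0=(1-p)p$, and the welfare is $p/2$.

With rollover, a grant can be used only if one of its $n$ months has positive demand. Together with Lemma 1 and $x_2\ge x_1$, this shows that $x_\kappa(Q)=(1-(1-p)^n)Q$ on $[0,1/n]$ for both orders. This slope exceeds $z$, so the profit rises strictly and $Q_2\ge1/n$. Consequently,
$$A_\kappa(Q_2)\le p-z/n=np^2,\qquad J(Q_2)\ge(2-p)p(1-np).$$
The payoff is therefore at most $np$ times its traditional value. Since $x_\kappa\le p$, the welfare is at most $(2n+1)p$ times its traditional value. Let $p\downarrow0$. ∎

**Proof of Proposition 3.** (i) Use the types from the proof of Theorem 2, with $K=2$, $p=1/2$, and $T=1$. On $[0,1]$ we have $x_0(Q)=Q/2$. For both rules, $x_\kappa(Q)=3Q/4$ on $[0,1/2]$ and $x_\kappa(1)=1/2$. By concavity,
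$$x_\kappa(Q)-x_0(Q)\ge\min\{Q,1-Q\}/4 .$$

For $0<\eta<1/2$, let $g$ be the piecewise linear function through $(0,0)$, $(\eta,\eta/8)$, and $(1,\eta/16)$. Put $J=x_\kappa-g$ on $[0,1]$, and extend $J$ with slope 1. This cost is continuous and strictly increasing.

With rollover, the low type's objective (5) equals $g$ on $[0,1]$, so its cap is $\eta$. Without rollover, the objective is at most $g(Q)-\min\{Q,1-Q\}/4$. This is below $\eta/16$ for $Q<1$, while the objective equals $\eta/16$ at $Q=1$. So the traditional cap is 1. By (6), the high type keeps only the fraction $3\eta/2$ of its payoff.

(ii) For the lower bounds, rescale the demand in Theorem 2 to $\{0,2\}$. The two caps compared there become the integers 1 and 2, and the argument is unchanged.

For the upper bounds, replace $J$ by its linear interpolation between integers, and fix $\varphi>0$. The traditional objective has integer breakpoints, so its smallest real maximizer $Q^0$ is an integer. Let $Q^\kappa$ and $\hat Q$ be the smallest real and integer maximizers with rollover. Concavity gives $\hat Q+1>Q^\kappa$.

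If $\hat Q\ge Q^0$, no coverage is lost. Otherwise, optimality and the convexity of $J$ give
$$x_\kappa(\hat Q+1)-x_\kappa(\hat Q)\le\frac{J(Q^0)-J(Q^0-1)}{\varphi}\le\Pr(d\ge Q^0)\le\frac{x_0(Q^0)}{Q^0}.$$
Let $\lambda$ be any bound in Theorem 1. Its proof shows that $x_\kappa(Q^\kappa)\ge(1-\lambda)x_0(Q^0)$. Hence $x_\kappa(\hat Q)\ge(1-\lambda-1/Q^0)\,x_0(Q^0)$, and (6) completes the proof. ∎
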